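\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\newcommand{\FAIL}{\textsc{fail}}

\begin{document}

\title{The Price of Exact Weighted Sampling Without Replacement from Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Braverman, Ostrovsky and Vorsanger (IPL 2015) reduced weighted sampling without
replacement to sampling with replacement, with no loss of precision, for streams
in which each element arrives once. We determine what becomes of this equivalence
when keys repeat and the weight of a key is a function $G$ of its frequency.

For exact sampling it can fail exponentially. If $G$ is nonlinear and takes
infinitely many values, then sampling just two of $n$ keys without replacement
requires $\Omega(n)$ bits of worst-case memory, even on insertion-only streams.
For many such $G$, an exact sample with replacement costs $O(\log n)$ bits. For
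every other $G$ we give an exact algorithm or an exact reduction. We then show
that exactness is the only obstacle. For every $G$, also with deletions or sliding
windows, $k$ keys can be sampled without replacement with error $\gamma$ by
$k\cdot\mathrm{polylog}(nm/\gamma)$ black-box unit samplers on $n/k$ keys each,
where $m$ is the length of the stream.
\end{abstract}

\section{Introduction}

A \emph{random sample} is among the most versatile summaries of a data stream. A
sample \emph{with replacement} consists of independent \emph{unit samples}, each
of which selects a key with probability proportional to its weight. When weights
are skewed, it returns the same few keys again and again. A sample \emph{without
replacement} removes each key once it is drawn, and is more informative for the
same size \cite{CK,CPW}.

Efraimidis and Spirakis \cite{ES} sampled without replacement from a stream using
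real numbers, and asked how much finite precision affects the outcome. Braverman,
Ostrovsky and Vorsanger \cite{BOV} showed that it need not affect it at all.
Their Cascade Sampling turns $k$ copies of any unit sampler into an exact
$k$-sample without replacement. They proposed reductions of this kind as a general
tool, and named sliding windows and deletions as next targets.

The cascade hands an element from one sampler to the next, so it needs the element
to arrive in one piece and to stay. In much of the streaming literature neither
holds. A key occurs many times, its weight is a function $G$ of its frequency, and
occurrences may expire or be deleted. Unit samplers are known for many such
settings, and sampling without replacement has been treated case by case. In this
paper we ask whether it is ever inherently harder.

\subsection{Related Work}

On insertion-only streams, random real keys give samples without replacement for
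$G(x)=x$ \cite{CCD}, and approximately for concave sublinear $G$ \cite{CG}.
Pettie and Wang \cite{PW} sample exactly, with or without replacement, for every
Laplace exponent $G$ of a nonnegative L\'evy process, such as $\sqrt x$ or
$\log(1+x)$. They use $O(k)$ words and a \emph{random oracle}, that is, a random
function whose storage is free.

Jayaram, Woodruff and Zhou \cite{JWZ} began the study of exact (``truly
perfect'') unit samplers, mostly without an oracle. On insertion-only streams of
polynomial length they use $O(\log n)$ bits for the Huber, Fair and $L_1$--$L_2$
functions, and $\tilde O(\sqrt n)$ bits for $G(x)=x^2$. They also prove that
error $\gamma$ costs $\Omega(\min\{n,\log(1/\gamma)\})$ bits in general turnstile
streams. That bound relies on negative frequencies and already holds for unit
samples, so it does not separate the two kinds of sampling.

In turnstile streams, unit samplers with polynomially small error are known for
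$G(x)=|x|^p$ with $p\le 2$ \cite{JW}, and for $p>2$ and several other functions
\cite{WXZ}. Cohen, Pagh and Woodruff \cite{CPW} sample without replacement for
$p\le2$ in $\tilde O(k)$ space, with sketches designed for that case. We know of
no earlier superpolynomial gap between the two kinds of sampling, and of no
reduction that works for all $G$.

Our lower bounds use the rank method of communication complexity, in the form where
only the zero pattern of a matrix is known (see de Wolf \cite{dW}). A precedent
for the cost of exactness is the exponential size of exactly min-wise independent
families \cite{BCFM}. Our general reduction combines the overlap correction of
Karp, Luby and Madras \cite{KLM}, the Bernoulli race of Dughmi et al.\ \cite{DHKN},
and a Bernoulli factory of Nacu and Peres \cite{NP}.

\subsection{Results}

Memory is measured in the worst case and includes any stored randomness. We first
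classify all weight functions for exact sampling on insertion-only streams.
\begin{itemize}
\item If $G$ is nonlinear and takes infinitely many values, then two samples
without replacement need $\Omega(n)$ bits (Theorem~\ref{thm:lower}). This holds
with any constant number of passes, and even if the sampler may fail with any
probability below one. For injective $G$, streams of length $O(n^2)$ suffice.
\item If $G$ is linear, then $O(k\log(nm))$ bits suffice
(Theorem~\ref{thm:linear}).
\item If $G$ takes finitely many values, then there is an exact reduction to unit
sampling with overhead polynomial in $k$ (Theorem~\ref{thm:finite}).
\end{itemize}
Thus for a weight as simple as $G(x)=2x-1$, $x\ge1$, two exact samples cost
$O(\log n)$ bits with replacement and $\Omega(n)$ bits without. The bound also
shows that the oracle in \cite{PW} cannot be removed. In the model of \cite{BOV}
itself, it rules out a precise reduction once elements can be deleted by name
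(Theorem~\ref{thm:del}).

Next we show that any small error restores the equivalence. For every $G$, in
insertion-only, turnstile and sliding-window streams, a $k$-sample with error
$\gamma$ can be computed from $O(k\log^3(nm/\gamma))$ unit samplers, each on only
$n/k$ keys (Theorem~\ref{thm:red}). For $G(x)=|x|^p$ with $p>2$ this gives the
tight bound $\tilde\Theta(k^{2/p}n^{1-2/p})$.

Together these results answer the question of Efraimidis and Spirakis
quantitatively for repeated keys. For the Huber function and its relatives, the
memory needed for two samples with error $\gamma$ is $\min\{n,\log(1/\gamma)\}$
up to polylogarithmic factors in $n$ (Corollary~\ref{cor:tight}).

\subsection{Intuition}

Let $F$ be the total weight. A unit sampler selects $x$ with probability $w_x/F$.
It can avoid dividing by $F$ by failing at a rate that depends on $F$. A sampler
without replacement must also divide by $F-w_x$, and its failure rate must not
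depend on $x$. If there are many different weights, then linear combinations of
its output probabilities produce any polynomial in $F$ of high degree, times one
common factor. When $G$ is nonlinear, $F$ records the overlap between two parts of
the stream. A suitable polynomial then tests the two parts for equality, which
takes linear memory. If there are only finitely many weights, then all the
denominators can be cancelled at once.

For the general reduction we hash the keys into $O(k)$ buckets, several times over.
To remove a key, we simply stop using its buckets. Every other key still lies in
many usable buckets. To choose among them in proportion to their unknown weights,
we append dummy keys of known weight to the unit samplers. Each use of a bucket
retires it with constant probability, so no bucket needs many samplers.

\section{Definitions}

The keys are $[n]=\{1,\dots,n\}$, and a stream has at most $m\ge2$ updates. Until
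Section~\ref{sec:red}, an update adds one to the frequency $f_x$ of a key $x$, and
$G$ is a fixed function with $G(0)=0$ and $G(i)>0$ for $i>0$. We write
$w_x=G(f_x)$, $w(A)=\sum_{x\in A}w_x$ and $F=w([n])$. The function $G$ is
\emph{linear} if $G(i)=iG(1)$ for all $i$. Logarithms are binary. Constants may
depend on $G$, except in Theorem~\ref{thm:red}.

\begin{definition}
Suppose that at least $k$ keys have positive weight. A \emph{\textbf{$k$-sample
without replacement}} is a tuple of distinct keys with distribution
\[
\pi(x_1,\dots,x_k)=\prod_{i=1}^k\frac{w_{x_i}}{F-w_{x_1}-\dots-w_{x_{i-1}}}.
\]
\end{definition}

\begin{definition}
A \emph{\textbf{$k$-sampler}} outputs a $k$-tuple or \FAIL. It is
\emph{\textbf{exact}} if for every input there is a number $c>0$ such that each
tuple $\mathbf x$ is output with probability $c\,\pi(\mathbf x)$. It has
\emph{\textbf{error $\gamma$}} if on every input its output is within total
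variation distance $\gamma$ of such a distribution with $c\ge1/2$. A
\emph{\textbf{unit sampler}} is a $1$-sampler.
\end{definition}

The exact samplers that we construct, or use as black boxes, have $c\ge1/2$. Our
lower bounds for exact samplers allow any $c>0$.

\begin{definition}
An algorithm \emph{\textbf{uses $\mu$ bits}} if between updates it is always in
one of at most $2^\mu$ states. Its transitions are random, with arbitrary real
probabilities that may depend on the update and its position. The output is a
randomized function of the final state.
\end{definition}

So fresh random bits and computation are free, but random bits that will be read
again must be stored.

We use one sampler from \cite{JWZ}. Suppose that all increments $G(i)-G(i-1)$ lie
between two positive constants $\zeta'\le\zeta$. Choose a uniform update by
reservoir sampling, count the occurrences $i$ of its key from that update onward,
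and accept the key with probability $(G(i)-G(i-1))/\zeta$. By telescoping, $x$ is
accepted with probability proportional to $w_x$. Constantly many copies give an
exact unit sampler with $O(\log(nm))$ bits.

\section{The Memory of Exact Sampling}

Let $V$ be a set of keys, and let $a$ and $b$ range over the $d$-element subsets of
$V$. We consider streams $\sigma_a\sigma'_b$, where the lengths of the two parts do
not depend on $a$ or $b$. We call such a family \emph{anchored} if:
\begin{enumerate}
\item there are a set $U$ of at least $k-1$ keys and a key $u_0\notin U$, the
\emph{anchors}, whose weights are positive and do not depend on $a$ or $b$;
\item $F=F_0+\kappa|a\cap b|$ for some fixed $F_0$ and $\kappa\ne0$.
\end{enumerate}
Fix an algorithm with $S$ states. For a real function $\lambda$ on its outputs, let
$M_\lambda(a,b)$ be the expectation of $\lambda$ on the stream $\sigma_a\sigma'_b$.

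\begin{lemma}\label{lem:rank}
The matrix $M_\lambda$ has rank at most $S$. If the algorithm makes $r$ passes, the
rank is at most $S^{2r-1}$.
\end{lemma}
\begin{proof}
We have $M_\lambda(a,b)=\sum_z P(\sigma_a\text{ leads to state }z)\cdot
E[\lambda\mid z,\sigma'_b]$. With $r$ passes, control moves between the two parts
$2r-1$ times. Each sequence of states at these moments contributes a function of
$a$ times a function of $b$. \qed
\end{proof}

\begin{lemma}\label{lem:main}
Take an anchored family, and let $\Sigma=\{w(T):T\subseteq U,\ |T|<k\}$. If
$|\Sigma|\ge d+1$, then for every exact $k$-sampler some $M_\lambda$ has rank
$\binom{|V|}{d}$.
\end{lemma}
\begin{proof}
Let $c=c(a,b)>0$ be the success probability. The matrices $M_\lambda$ form a linear
space $\mathcal M$. We claim that $c/(F-s)\in\mathcal M$ for every $s\in\Sigma$.
Note that $F-s\ge w_{u_0}>0$.

Let $s=w(\{x_1,\dots,x_j\})$ with $j<k$, and use induction on $j\ge0$. Put
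$t_i=w_{x_1}+\dots+w_{x_i}$, so that $0=t_0<t_1<\dots<t_j=s$. The output begins with
$(x_1,\dots,x_j,u_0)$ with probability
\[
\frac{c\,w_{x_1}\cdots w_{x_j}w_{u_0}}{(F-t_0)\cdots(F-t_j)}
=\sum_{i=0}^j\alpha_i\,\frac{c}{F-t_i}.
\]
The partial fraction coefficients $\alpha_i$ are nonzero and do not depend on $a$
or $b$. The left side is in $\mathcal M$, and by induction so are the terms with
$i<j$. The claim follows.

Now choose distinct $s_0,\dots,s_d\in\Sigma$ and define
\begin{equation}\label{eq:R}
R(z)=\frac{\prod_{t=0}^{d-1}(z-F_0-\kappa t)}{\prod_{j=0}^d(z-s_j)}
=\sum_{j=0}^d\frac{\beta_j}{z-s_j}.
\end{equation}
The expansion exists because the numerator has the smaller degree. By the claim,
$c\,R(F)\in\mathcal M$. If $a\ne b$, then $|a\cap b|<d$ and $R(F)=0$. If $a=b$, then
the numerator equals $\kappa^dd!$. Hence $c\,R(F)$ is a diagonal matrix with
nonzero diagonal. \qed
\end{proof}

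Every nonlinear $G$ yields anchored families. There is an integer $\alpha\ge1$ with
$\kappa=G(\alpha+1)-G(\alpha)-G(1)\ne0$. Choose anchors with any fixed frequencies,
and let $V$ consist of the other keys. The stream $\sigma_a$ inserts the anchors and
then $\alpha$ copies of each key of $a$. The stream $\sigma'_b$ inserts each key of
$b$ once. Then
\begin{equation}\label{eq:F}
F=w(U)+w_{u_0}+d\,G(\alpha)+d\,G(1)+\kappa|a\cap b|.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $G$ be nonlinear, let $k\ge2$, and let $k-1\le d\le(n-1)/3$. Suppose that $G$
takes distinct values at the positive frequencies $i_1,\dots,i_d$. Then on streams
of length $i_1+\dots+i_d+O(d)$, every exact $r$-pass $k$-sampler uses at least
\[
\frac1{2r-1}\log\binom{n-d-1}{d}\ \ge\ \frac{d}{2r-1}
\]
bits. In particular, if $G$ takes infinitely many values and $2\le k\le n/3$, then
$\Omega(n/r)$ bits are needed. If $G$ is injective, this holds for $m=O(n^2)$.
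\end{theorem}
\begin{proof}
Let $U$ consist of $d$ keys with frequencies $i_1,\dots,i_d$, and give $u_0$
frequency one. The empty set and the singletons of $U$ have $d+1$ distinct weights.
Apply Lemmas~\ref{lem:rank} and~\ref{lem:main} with $|V|=n-d-1\ge2d$. For the last
two statements take $d=\lfloor(n-1)/3\rfloor$. \qed
\end{proof}

\begin{remark}
The order of the sample is not the cause. Let $k=2$, and use two anchors for each of
$d+1$ distinct weights $s_j$. The unordered pair of weight-$s_j$ anchors is output
with probability $2cs_j^2/(F(F-s_j))$. The argument from (\ref{eq:R}) onward applies
with $c/F$ in place of $c$, and again gives $\Omega(n)$ bits.
\end{remark}

\begin{remark}
For $G(x)=x^2$ and $k=5$, put in $U$ four keys of each frequency $1,\dots,D$. By
Lagrange's theorem $\Sigma$ contains $0,\dots,D^2$, so we may take $d=D^2$. The
streams have length $O(d)$. Hence $\Omega(m\log n)$ bits are needed for large
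$m\le\sqrt n$, and storing the entire stream is optimal.
\end{remark}

The argument tolerates error. Call $G$ \emph{regular} if for some constant $C$ and
all $i\ge1$ we have $G(i)-G(i-1)\ge(i+1)^{-C}$ and $G(i)\le(i+1)^C$. Powers,
$\log(1+x)$ and the three estimators from \cite{JWZ} are regular.

\begin{theorem}\label{thm:error}
Let $G$ be regular and nonlinear, let $m$ be at least a large constant times $n^2$,
and let $\gamma$ be below a small constant. A $2$-sampler with error $\gamma$ uses
$\Omega(\log(1/\gamma))$ bits if $\log(1/\gamma)\le\sqrt n$. In general it uses
$\Omega(\min\{n,\log(1/\gamma)/\log n\})$ bits.
\end{theorem}
\begin{proof}
Let $2\le d\le(n-1)/3$. Take anchors $u_j$ of frequency $j$ for $1\le j\le d$, and
$u_0$ of frequency one. Put $s_j=G(j)$ for $0\le j\le d$. Let $E_0$ be the event that
the output starts with $u_0$, and $E_j$ the event that it is $(u_j,u_0)$. For an
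exact output distribution,
\[
P(E_0)=\frac{c\,G(1)}F,\qquad P(E_0)+P(E_j)=\frac{c\,G(1)}{F-s_j}\quad(j\ge1).
\]
So the function
$\lambda=\bigl(\beta_0\mathbf 1_{E_0}+\sum_{j\ge1}\beta_j(\mathbf 1_{E_0}+\mathbf
1_{E_j})\bigr)/G(1)$ has expectation $c\,R(F)$.

By regularity and (\ref{eq:F}), the numbers $F_0+\kappa t$ and $s_j$ are at most
$d^{O(1)}$, and the $s_j$ are at least $d^{-O(1)}$ apart. Hence
\[
|\beta_j|=\frac{\prod_t|s_j-F_0-\kappa t|}{\prod_{i\ne j}|s_j-s_i|}\le d^{O(d)},
\qquad\max|\lambda|\le d^{O(d)}.
\]
On the diagonal, $|c\,R(F)|\ge|\kappa|^dd!/(2F^{d+1})\ge d^{-O(d)}$.

Error $\gamma$ moves each entry by at most $2\gamma\max|\lambda|$. So there is a
constant $C'\ge1$ such that every principal submatrix of $M_\lambda$ of order at
most $d^{-C'd}/\gamma$ is strictly diagonally dominant, and thus nonsingular. By
Lemma~\ref{lem:rank},
\[
S\ge\min\Bigl\{\binom{n-d-1}{d},\ \bigl\lfloor d^{-C'd}/\gamma\bigr\rfloor\Bigr\}.
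\]
If $\log(1/\gamma)\le\sqrt n$, take the largest $d$ with
$(C'+1)d\log d\le\log(1/\gamma)$. Then $d\le\sqrt n/2$, so both terms are at least
$d^d$, and $d\log d=\Omega(\log(1/\gamma))$. Otherwise let $d$ be the integer part of
$\min\{(n-1)/3,\ \log(1/\gamma)/((C'+1)\log n)\}$. Then both terms are at least
$2^d$. \qed
\end{proof}

Finally, consider the model of \cite{BOV}. Each of $n$ elements arrives at most
once, with a positive integer weight of at most $n$. Suppose that up to $d$ elements
are later deleted, that a deletion gives only the name of the element, and that at
most half of the inserted weight is deleted.

\begin{theorem}\label{thm:del}
In this model there is an exact unit sampler with $O(\log n)$ bits, and an exact
$k$-sampler with $O((k+d)\log n)$ bits. For $n\ge3d+1$, every exact $2$-sampler uses
$\Omega(d\log(n/d))$ bits.
\end{theorem}
\begin{proof}
For the unit sampler, keep a weighted reservoir sample of the insertions, and fail
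if it has been deleted. For the $k$-sampler, run Cascade Sampling with $k+d$ samples,
store the deleted names, and return the first $k$ survivors. Sampling without
replacement orders the elements by independent exponential variables of rates $w_x$,
so the survivors have the right distribution.

For the lower bound, $\sigma_a$ inserts anchors of weights $1,\dots,d$ and $u_0$ of
weight one. It inserts each remaining element with weight two if it is in $a$, and
one otherwise. Then $\sigma'_b$ deletes the elements of $b$. This removes weight at
most $2d$ out of at least $4d$. The family is anchored with $\kappa=-1$, so
$S\ge\binom{n-d-1}d$. \qed
\end{proof}

\section{Exact Sampling for the Remaining Weights}

Theorem~\ref{thm:lower} leaves out linear functions and functions with finitely
many values. For linear functions we use the method of random keys \cite{CCD}, with
integer ranks in place of real numbers.

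\begin{theorem}\label{thm:linear}
If $G$ is linear, there is an exact $k$-sampler that never fails and uses
$O(k\log(nm))$ bits.
\end{theorem}
\begin{proof}
Consider a uniformly random ordering of the updates. We may generate it by giving
each update an independent exponential value of rate one. The least value of key $x$
is then exponential of rate $f_x$. So the first $k$ distinct keys in the ordering
form a $k$-sample without replacement.

We store these keys, the ranks of their first occurrences, and the number of updates.
When update $t$ arrives with key $x$, draw a uniform rank $i\in[t]$. Increment all
stored ranks that are at least $i$, and add the pair $(x,i)$. If $x$ is now stored
twice, keep its smaller rank. Then keep the $k$ pairs of smallest rank. All earlier
occurrences of an unstored key rank after the $k$ stored ones, so the invariant is
preserved. \qed
\end{proof}

Now let $G$ have $D$ positive values. Let $\Sigma$ be the set of all sums of fewer
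than $k$ of them, with repetitions allowed and $0$ included, and let $N=|\Sigma|$.
If the values span a space of dimension $\rho$ over the rationals, then
$N=\Theta(k^\rho)$. Indeed, the sums are points with coordinates $O(k)$ in a lattice
of rank $\rho$, and different combinations of $\rho$ independent values give
different sums.

\begin{theorem}\label{thm:finite}
Let $k\ge2$. An exact $k$-sampler can be built from $8kN$ copies of any exact unit
sampler and $O(k^2N\log(nm))$ further bits. Conversely, if $kD\le n/3$, then every
exact $k$-sampler uses $\Omega(\min\{n,N\})$ bits on streams of length $O(n)$.
\end{theorem}
\begin{proof}
For the converse, put in $U$ exactly $k-1$ keys for each positive value, and apply
Lemma~\ref{lem:main} with $d=\min\{N-1,\lfloor n/3\rfloor\}$.

For the algorithm, count exactly the occurrences of the first $H=O(k^2N)$ distinct
keys. If there are fewer than $H$, sample directly. Otherwise the counted keys have a
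known weight $Z\le F$, and we choose $H$ so that $Z\ge4k\sum_{s\in\Sigma}s$. With
probability at least $3/4$, at least $kN$ of the unit samplers succeed; if not, we
fail. The successful ones supply independent unit samples.

Let $Q(z)=\prod_{s\in\Sigma}(1-sz)$, and let $Q_{\le i}$ be its part of degree at most
$i$. For $s\in\Sigma$, the quotient $Q(z)/(1-sz)$ is a polynomial of degree at most
$N-1$. Truncating its power series therefore gives
\begin{equation}\label{eq:Q}
\frac{Q(z)}{1-sz}=\sum_{j=0}^{N-1}(sz)^j\,Q_{\le N-1-j}(z).
\end{equation}

We can toss a coin of probability $Q_{\le i}(1/F)$ with $i$ unit samples, by the
alternating series method (see \cite{LKPR}). Let $e_h$ be the $h$-th elementary
symmetric function of the numbers $s/Z$, $s\in\Sigma$. Since $e_1\le1$, we have
$1=e_0\ge e_1\ge\dots\ge0$. Draw $i$ samples, and let $I$ be the length of the initial
run of counted keys. Report heads with probability $\sum_{h\le I}(-1)^he_h\in[0,1]$.
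As $P(I\ge h)=(Z/F)^h$ for $h\le i$, the probability of heads is $Q_{\le i}(1/F)$.

We now run $k$ rounds. Let $T$ be the set chosen so far. Its weight $s$ is unknown,
but belongs to $\Sigma$. Draw samples until a key $x\notin T$ appears, and fail if the
first $N$ all lie in $T$. If $j$ samples preceded $x$, accept $x$ with probability
$Q_{\le N-1-j}(1/F)$, and fail otherwise. The round uses at most $N$ samples. By
(\ref{eq:Q}) it accepts $x$ with probability
\[
\sum_{j=0}^{N-1}\Bigl(\frac sF\Bigr)^j\frac{w_x}F\,Q_{\le N-1-j}(1/F)
=Q(1/F)\,\frac{w_x}{F-s}.
\]
The factor $Q(1/F)$ does not depend on $T$, so the sampler is exact. Also
$Q(1/F)^k\ge1-k\sum_s s/F\ge3/4$, so $c\ge9/16$. \qed
\end{proof}

\section{General Reduction and Resulting Algorithm}\label{sec:red}

In this section the streams may be insertion-only, turnstile (updates $\pm1$, strict
or not), or timestamp-based sliding windows, where $f_x$ counts the insertions in the
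current window. The function $G\ge0$ on the integers is arbitrary, with $G(0)=0$. Let
$k\le n/8$, since otherwise we may store all frequencies. Let $0<\gamma<1/2$ and
$\ell=\log(nm/\gamma)$. Let $\Lambda$ be a unit sampler in the same model for
$\lfloor n/k\rfloor$ keys and $2m$ updates. We first assume that $\Lambda$ is exact.

We use the following theorem of Nacu and Peres \cite{NP}. Let $\varphi$ be real
analytic on a closed interval $I\subset(0,1)$, with values in $(0,1)$. Then one can
toss a coin of probability exactly $\varphi(p)$ using independent tosses of a coin of
unknown probability $p\in I$. The number of tosses has an exponential tail, uniformly
in $p$. We only need $\varphi(p)=p/(8(1-p))$ on $[1/5,4/5]$, where
$1/32\le\varphi\le1/2$.

\paragraph{Buckets.}
Identify the keys with elements of a field of size $n'$, a power of two with
$n\le n'<2n$. Let $B$ be the power of two in $[4k,8k)$. A \emph{row} is a uniformly
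random nonzero field element $h$. It sends key $x$ to the bucket given by the first
$\log B$ bits of $hx$, and the other bits name $x$ within the bucket. Each bucket has
$n'/B\le n/(2k)$ keys, and two keys share a bucket with probability at most $1/B$. We
take $L$ independent rows. On the substream of each of the $LB$ buckets we run
$\Theta(\ell\log m)$ independent copies of $\Lambda$. Each copy has $n'/B$ spare keys
that the stream does not touch.

\paragraph{Reference weights.}
Consider the positive total weights that $n'/B$ keys can have after at most $m$
updates. Each lies in $[G(i),mG(i)]$ for some $|i|\le m$. So they meet only
$J=O(m\log m)$ of the intervals $[2^j,2^{j+1})$. Fix one such total from each of these
intervals, say $\omega_1<\dots<\omega_J$, together with a stream that realizes it.
Every positive bucket weight is within a factor of two of some $\omega_j$.

At query time we can \emph{draw} from a bucket $A$ with reference $\omega_j$. We take
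an unused copy of $\Lambda$ for $A$, append the $j$-th stream on its spare keys (with
the current timestamp), and query it. If it fails, we repeat with another copy. A draw
returns $x\in A$ with probability $w_x/(w(A)+\omega_j)$. It \emph{hits} $A$ with
probability $p=w(A)/(w(A)+\omega_j)$, and otherwise returns a spare key. All draws are
fresh, since the choice of reference does not depend on unused copies.

\paragraph{Calibration.}
For each bucket $A$ we run a binary search over $j$. A probe estimates $p$ within
$1/20$ from $O(\ell)$ draws. If the estimate lies in $[1/4,3/4]$, we set
$\omega_A=\omega_j$ and stop. We move to larger $j$ if it is higher, and to smaller $j$
if it is lower. If the search ends without stopping, we discard $A$.

With probability at least $1-\gamma/3$, all estimates for all buckets are accurate. In
that case a move up implies $w(A)>2\omega_j$, and a move down implies
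$w(A)<\omega_j/2$. So a reference within a factor of two of $w(A)$ is never excluded,
and the search stops if that reference is probed. Thus exactly the buckets of weight
zero are discarded, and for the others $\omega_A$ gives $p\in[1/5,4/5]$. We then call
the calibration \emph{correct}.

\begin{algorithm}[H]
\caption{Bucket Sampling (query procedure)}\label{alg}
\begin{enumerate}
\item Calibrate all buckets and set $T=\emptyset$.
\item For $i=1,\dots,k$, call a bucket \emph{clean} if it is disjoint from $T$ and was
not discarded. Repeat the following trial until a key is accepted.
  \begin{enumerate}
  \item Choose a clean bucket $A$ with probability proportional to $\omega_A$.
  \item Using draws from $A$ with reference $\omega_A$ as the $p$-coin, toss a coin of
  probability $\varphi(p)=w(A)/(8\omega_A)$. On tails, end the trial.
  \item Draw from $A$ with reference $\omega_A$ until a key $x\in A$ is returned.
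  \item Let $\deg(x)$ be the number of clean buckets containing $x$. With probability
  $\min\{1,L/(2\deg(x))\}$, accept $x$: set $X_i=x$ and add $x$ to $T$.
  \end{enumerate}
\item Output $(X_1,\dots,X_k)$.
\end{enumerate}
If no bucket is clean, or a bucket runs out of copies, output \FAIL.
\end{algorithm}

Call a set $T$ \emph{good} if every key outside $T$ lies in at least $L/2$ buckets that
are disjoint from $T$. In the next two lemmas we fix the rows, assume that the
calibration is correct, and let the supply of copies be unlimited.

\begin{lemma}\label{lem:round}
If $T$ is good, the next accepted key is a unit sample from $[n]\setminus T$.
\end{lemma}
\begin{proof}
Let $Y$ be the sum of $\omega_A$ over the clean buckets. A key $x\notin T$ of positive
weight has $\deg(x)\ge L/2$. One trial accepts it with probability
\[
\sum_{A\ni x,\ A\text{ clean}}\frac{\omega_A}{Y}\cdot\frac{w(A)}{8\omega_A}\cdot
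\frac{w_x}{w(A)}\cdot\frac L{2\deg(x)}=\frac{L}{16Y}\,w_x.
\]
The trials of a round are independent and identically distributed. \qed
\end{proof}

\begin{lemma}\label{lem:load}
With probability at least $1-\gamma/6$, Step 2 uses $O(\ell)$ copies from every bucket,
provided that $L=O(\ell)$.
\end{lemma}
\begin{proof}
Whatever happened before, a trial that chooses $A$ accepts a key with probability at
least $\frac1{32}\cdot\frac12$. That key lies in $A$, so $A$ is never clean again. Hence
$A$ is chosen more than $C\ell$ times with probability at most $(63/64)^{C\ell}$.

Given the past, the number of draws in one trial has an exponential tail with absolute
constants. This follows from \cite{NP} for Step 2(b), and from $p\ge1/5$ for Step 2(c).
The same holds for the number of copies in one draw. By the Chernoff bound, $C\ell$
trials use $O(\ell)$ copies except with probability $e^{-C\ell}$. For a large constant
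$C$, a union bound over the $O(k\ell)$ buckets completes the proof. \qed
\end{proof}

\begin{theorem}\label{thm:red}
Let $\Lambda$ have error $\eta\ge0$ and use $\mu$ bits. For a suitable
$L=\Theta(\min\{\ell,k\log n\})$, Bucket Sampling is a $k$-sampler with error
$\gamma+K\eta$, where
\[
K=O(kL\ell\log m)
\]
is the number of copies of $\Lambda$. It uses $K\mu+O(L\log n)$ bits, and passes each
update to $O(L\ell\log m)$ copies. All constants are absolute.
\end{theorem}
\begin{proof}
Let $\eta=0$ first. Fix a set $T$ with $|T|<k$ and a key $x\notin T$. A row puts $x$ with
a key of $T$ with probability at most $k/B\le1/4$. By Hoeffding's inequality, this happens
in more than half of the rows with probability at most $e^{-L/8}$.

Fix the rows, and suppose that the calibration is correct and copies are unlimited. By
Lemma~\ref{lem:round}, a tuple $\mathbf x$ whose proper prefixes are all good is output
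with probability exactly $\pi(\mathbf x)$. So the distance from $\pi$ is at most the
$\pi$-probability that some proper prefix is not good. Since $\pi$ does not depend on the
rows, the average of this probability over the rows is at most $kne^{-L/8}$. This is at
most $\gamma/3$ for $L=\Theta(\ell)$. Alternatively, there are at most $(n+1)^k$ pairs
$(T,x)$. So for $L=\Theta(k\log n)$ some choice of rows makes every $T$ with $|T|<k$ good,
and we may fix that choice. We use the smaller value of $L$.

The calibration is incorrect with probability at most $\gamma/3$. It makes
$O(\ell\log m)$ draws per bucket. Except with probability $\gamma/6$, these use
$O(\ell\log m)$ copies in every bucket. With Lemma~\ref{lem:load}, running out of copies
adds at most $\gamma/3$ to the error. The total is at most $\gamma$.

If $\eta>0$, note that each copy is queried at most once, on an input that is independent
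of its own randomness. We can couple its answer with an exact one so that they differ
with probability at most $\eta$. This adds $K\eta$ to the error. \qed
\end{proof}

Both the dependence on $\gamma$ and the dependence on $k$ are tight in natural cases.

\begin{corollary}\label{cor:tight}
Let $G$ be nonlinear, with all increments between two positive constants. Let $m$ be
polynomial in $n$, and let $m$ and $\gamma$ be as in Theorem~\ref{thm:error}. On
insertion-only streams, an exact unit sampler needs only $O(\log n)$ bits. The memory
needed by a $2$-sampler with error $\gamma$ is $\min\{n,\log(1/\gamma)\}$, up to
polylogarithmic factors in $n$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:error}. For the upper bound, either store all
frequencies or apply Theorem~\ref{thm:red} to the unit sampler of Section~2. As $k=2$,
we have $L=O(\log n)$, so $K$ is linear in $\ell$. \qed
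\end{proof}

\begin{corollary}
Fix $p>2$ and $G(x)=|x|^p$. Let $k\le n^{0.99}$, and let $m\ge n$ and $1/\gamma\ge n$ be
polynomial in $n$. In turnstile streams, the memory needed by a $k$-sampler with error
$\gamma$ is $\tilde\Theta(k^{2/p}n^{1-2/p})$ bits.
\end{corollary}
\begin{proof}
Woodruff, Xie and Zhou \cite[Theorem 1.2]{WXZ} give a unit sampler for $\nu$ keys and
polynomially long streams that uses $\tilde O(\nu^{1-2/p})$ bits and has error $\nu^{-C}$,
for any constant $C$. Apply Theorem~\ref{thm:red} with $\nu=\lfloor n/k\rfloor$.

The lower bound is the usual reduction from disjointness. Each of $t$ players holds a
subset of $[n/2]$. The sets are either pairwise disjoint, or share one key and are
otherwise disjoint. Deciding which takes $\Omega(n/t)$ bits of communication \cite{Gro}.
Let $t=\lceil(n/k)^{1/p}\rceil+1$. We insert $k$ extra keys once each, and the first $t-1$
players insert their sets. The last player tests whether the sample meets the last set.
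For disjoint sets this has probability at most $\gamma$. A common key has weight at least
$n/k$, and the other keys weigh at most $n$ in total. So a $k$-sample misses it with
probability at most $(1+1/k)^{-k}\le1/2$, and the test succeeds with probability at least
$1/4-\gamma$. Constantly many repetitions decide the problem, so the sampler uses
$\Omega(n/t^2)$ bits. \qed
\end{proof}

\subsection{Discussion}

Our lower bounds concern worst-case memory without a random oracle. They do not exclude
exact samplers with small \emph{expected} memory, but they do constrain the tail. Cutting
off such a sampler at $\mu$ bits gives a sampler whose error is the probability of
overflow. So in the setting of Theorem~\ref{thm:error}, for $\mu$ up to a small multiple
of $\sqrt n$, that probability is at least $2^{-O(\mu)}$ on some input.

The rank argument needs the total weight to depend on an interaction between two parts of
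the stream. It therefore says nothing about exact sampling with linear weights in sliding
windows, or when each deletion states its weight. For those cases we prove only the
reduction with arbitrarily small error. We have also not optimized the query time or the
logarithmic factors in Theorem~\ref{thm:red}. In particular, we ask whether
$O(k+\log(1/\gamma))$ unit samplers suffice, up to factors polylogarithmic in $n$ and $m$.

\begin{thebibliography}{99}
\bibitem{BOV} V.~Braverman, R.~Ostrovsky, G.~Vorsanger. Weighted sampling without
replacement from data streams. Inf. Process. Lett., 2015. arXiv:1506.01747.
\bibitem{BCFM} A.~Broder, M.~Charikar, A.~Frieze, M.~Mitzenmacher. Min-wise independent
permutations. J. Comput. Syst. Sci., 2000.
\bibitem{CCD} E.~Cohen, G.~Cormode, N.~Duffield. Don't let the negatives bring you down:
sampling from streams of signed updates. SIGMETRICS 2012.
\bibitem{CG} E.~Cohen, O.~Geri. Sampling sketches for concave sublinear functions of
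frequencies. NeurIPS 2019.
\bibitem{CK} E.~Cohen, H.~Kaplan. Tighter estimation using bottom $k$ sketches. VLDB 2008.
\bibitem{CPW} E.~Cohen, R.~Pagh, D.~Woodruff. WOR and $p$'s: sketches for
$\ell_p$-sampling without replacement. NeurIPS 2020. arXiv:2007.06744.
\bibitem{DHKN} S.~Dughmi, J.~Hartline, R.~Kleinberg, R.~Niazadeh. Bernoulli factories and
black-box reductions in mechanism design. STOC 2017.
\bibitem{ES} P.~Efraimidis, P.~Spirakis. Weighted random sampling with a reservoir. Inf.
Process. Lett., 2006.
\bibitem{Gro} A.~Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party
information complexity of the AND-function and disjointness. STACS 2009.
\bibitem{JW} R.~Jayaram, D.~Woodruff. Perfect $L_p$ sampling in a data stream. FOCS 2018.
\bibitem{JWZ} R.~Jayaram, D.~Woodruff, S.~Zhou. Truly perfect samplers for data streams
and sliding windows. PODS 2022. arXiv:2108.12017.
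\bibitem{KLM} R.~Karp, M.~Luby, N.~Madras. Monte-Carlo approximation algorithms for
enumeration problems. J. Algorithms, 1989.
\bibitem{LKPR} K.~{\L}atuszy\'nski, I.~Kosmidis, O.~Papaspiliopoulos, G.~Roberts.
Simulating events of unknown probabilities via reverse time martingales. Random Struct.
Algorithms, 2011.
\bibitem{NP} \c{S}.~Nacu, Y.~Peres. Fast simulation of new coins from old. Ann. Appl.
Probab., 2005.
\bibitem{PW} S.~Pettie, D.~Wang. Universal perfect samplers for incremental streams.
SODA 2025. arXiv:2407.04931.
\bibitem{dW} R.~de Wolf. Nondeterministic quantum query and communication complexities.
SIAM J. Comput., 2003.
\bibitem{WXZ} D.~Woodruff, S.~Xie, S.~Zhou. Perfect sampling in turnstile streams beyond
small moments. arXiv:2504.07237, 2025.
\end{thebibliography}

\end{document}
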